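# A short proof of the convergence of stochastic search algorithms to finite size Pareto set approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Schütze, Laumanns, Coello Coello, Dellnitz and Talbi analysed two archiving strategies based on ϵ-dominance. The setting is a continuous objective map on a compact domain, and a generator that almost surely visits every neighborhood of every point. They proved that both archives almost surely become ϵ-approximate Pareto sets. They also proved that the entries of the second archive approach the Pareto set, provided that the objective map is injective and every weak Pareto point is a Pareto point. We derive both results from one invariant and a finite subcover argument. The invariant says that no point generated so far dominates an entry of the second archive. The proof does not need injectivity, and without the assumption on weak Pareto points it shows that the entries approach the weak Pareto set. The bounds on the archive sizes follow by counting grid cells.

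**Keywords** Multi-objective optimization · Convergence · ϵ-dominance · Archiving · Stochastic search algorithms

**Mathematics Subject Classification** 90C29 · 65C20

## 1 Introduction

The Pareto set of a continuous multi-objective problem is usually infinite, while a search algorithm can store only finitely many points. An archiving strategy decides which points to keep. One wants the stored points to represent the whole problem up to a tolerance ϵ, and to become optimal as the search goes on.

Laumanns et al. [2] gave archivers of bounded size that maintain an ϵ-approximation of all points generated so far. Schütze et al. [9] treated continuous domains with two strategies, *ArchiveUpdateEps1* and *ArchiveUpdateEps2*. Their convergence results, Theorems 3.2 and 3.6 of [9], are the subject of this note. Further archivers are analysed in [1,7,10], and [3,4,8] survey the field.

The proofs in [9] follow the changes of the archive. A volume argument bounds the number of insertions, and the approximation property follows by contradiction. For the convergence of the entries, an auxiliary max–min function is used to build a chain of replacements for each entry. Injectivity makes the chain converge, a second contradiction shows that its limit is optimal, and the volume argument is used again to control new chains. The convergence proof in [7], for a different archiver, also counts replacements and argues by contradiction.

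Here we fix a generated point instead, and ask what it guarantees about all later archives. It stays approximately dominated by some entry. Under the second strategy, it also keeps every point that it dominates out of the archive, *even if it was itself rejected*. Each generated point thus settles an open subset of the domain for good, and compactness finishes the proof. We need no volumes, no count of insertions and no chains of replacements.

The first guarantee is Lemmas 3.1 and 3.5 of [9], in the spirit of [2], and we prove it again. Remark 3.3(a) of [9] already combines it with continuity to treat one fixed point of the domain; the finite subcover makes that argument uniform. The second guarantee is known as the Pareto-subset property [3, Property 1], and it holds for the box-based archiver of [2]. The contribution of this note is the observation that *ArchiveUpdateEps2* has this property, and that the property replaces the whole analysis of chains. It is not used in [9], and we have not seen it stated for this strategy. Our comparison of proofs is with [7,9]; the full texts of [1,8,10] were not available to us.

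Section 2 fixes the setting and Section 3 proves the convergence theorem. Section 4 gives short proofs of the size bounds, which the convergence proof does not use.

## 2 Background

Throughout, $Q\subset\mathbb R^n$ is nonempty and compact, and $F=(f_1,\dots,f_k):Q\to\mathbb R^k$ is continuous. We consider the problem

$$\min_{x\in Q}F(x). \tag{MOP}$$

All notions of optimality refer to $Q$. We fix $\epsilon\in\mathbb R^k$ with positive entries and $\Theta\in(0,1)$, and we put $\eta:=\Theta\epsilon$. For vectors, $v\le_p w$ and $v<_p w$ mean that the inequality holds in every coordinate.

**Definition 2.1** Let $x,y\in Q$.

(a) $x$ *dominates* $y$, written $x\prec y$, if $F(x)\le_p F(y)$ and $F(x)\ne F(y)$.

(b) $x$ *$\epsilon$-dominates* $y$, written $x\prec_\epsilon y$, if $F(x)-\epsilon\le_p F(y)$ and $F(x)-\epsilon\neq F(y)$. The relation $\prec_\eta$ is defined in the same way.

(c) The *Pareto set* $P_Q$ consists of the points of $Q$ that no point of $Q$ dominates. The *weak Pareto set* $W_Q$ consists of the $x\in Q$ for which no $y\in Q$ has $F(y)<_pF(x)$.

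(d) A set $A\subset Q$ is an *$\epsilon$-approximate Pareto set* if every point of $Q$ is $\epsilon$-dominated by a point of $A$.

We have $P_Q\subset W_Q$, and $W_Q$ is nonempty because it contains the minimizers of $f_1$. Clearly $x\prec_\eta x$. Since the relation "$\le_p$ and $\ne$" on $\mathbb R^k$ is transitive, $\prec$ is transitive, and

$$x\prec y\prec_\eta z\quad\text{or}\quad x\prec_\eta y\prec z\qquad\Longrightarrow\qquad x\prec_\eta z. \tag{1}$$

We write $B_\delta(x)$ for the open ball of radius $\delta$ around $x$, and set $\operatorname{dist}(x,B):=\inf_{b\in B}\|x-b\|$ and $\operatorname{dist}(A,B):=\sup_{a\in A}\operatorname{dist}(a,B)$.

The search scheme is Algorithm 1 of [9]. A random process generates finite populations $P_0,P_1,\ldots\subset Q$. The archive starts empty. In iteration $l$ the points of $P_l$ are *offered* to it one at a time, in any order, and $A_l$ is the archive at the end of that iteration. The only assumption on the process is the one made in [9]:

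$$\forall x\in Q,\ \forall\delta>0:\qquad \mathbb P\big(\exists l:\ P_l\cap B_\delta(x)\ne\emptyset\big)=1. \tag{2}$$

## 3 The algorithms

Two conditions on an archive $A$ and a point $p\in Q$ describe both strategies:

(i) some $a\in A$ satisfies $a\prec_\eta p$;

(ii) no $b\in A$ satisfies $p\prec b$.

When $p$ is offered to $A$, Algorithms 2 and 3 of [9] act as follows.

- *ArchiveUpdateEps1* rejects $p$ if and only if (i) holds.
- *ArchiveUpdateEps2* rejects $p$ if and only if both (i) and (ii) hold.

A rejected point leaves $A$ unchanged. An accepted point is added to $A$, and all entries that it dominates are removed.

**Lemma 3.1** *Once a point $p$ has been offered, it satisfies (i) with respect to every subsequent archive. Under ArchiveUpdateEps2 it also satisfies (ii) with respect to every subsequent archive.*

*Proof* The claims hold directly after the offer. If $p$ is rejected, they are the reason for the rejection. If $p$ is accepted, then $a=p$ gives (i), and the removals give (ii).

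Suppose that the claims hold for the current archive $A$, with $a\in A$ and $a\prec_\eta p$, and that a point $q$ is offered. If $a$ is removed, then $q$ is added and $q\prec a$, so $q\prec_\eta p$ by (1). Hence (i) persists.

Under *ArchiveUpdateEps2*, condition (ii) could be lost only if $p\prec q$ and $q$ is accepted. But if $p\prec q$, then $a\prec_\eta q$ by (1). Moreover, $q$ dominates no $b\in A$, since otherwise $p\prec b$. So $q$ satisfies (i) and (ii), and is rejected. □

**Theorem 3.2** *Let $Q$ be compact, $F$ continuous, $\epsilon>_p0$ and $\Theta\in(0,1)$, and assume (2). Then the following statements hold with probability one.*

*(a) Under either strategy, there is an $l_0$ such that $A_l$ is an $\epsilon$-approximate Pareto set for all $l\ge l_0$.*

*(b) Under ArchiveUpdateEps2, $\operatorname{dist}(A_l,W_Q)\to0$ as $l\to\infty$. In particular, if $Q\setminus P_Q$ contains no weak Pareto point, then $\operatorname{dist}(A_l,P_Q)\to0$.*

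*Proof* Apply (2) to the countably many balls with rational radius and center in a fixed countable dense subset of $Q$. It follows that $S:=\bigcup_lP_l$ is dense in $Q$ with probability one. Fix a run in which this is so.

(a) The sets

$$U_p:=\{x\in Q:\ F(p)-(1-\Theta)\epsilon<_pF(x)\},\qquad p\in S,$$

are open in $Q$. They cover $Q$, because $x\in U_p$ whenever $p$ is close enough to $x$. Choose a finite subcover, and let $l_0$ be an iteration by which all of its points $p$ have been offered. Let $l\ge l_0$ and $x\in Q$. Then $x\in U_p$ for one of these points, and Lemma 3.1 gives an $a\in A_l$ with $a\prec_\eta p$. Therefore

$$F(a)-\epsilon\ \le_p\ F(p)-(1-\Theta)\epsilon\ <_p\ F(x),$$

so $a\prec_\epsilon x$.

(b) Let $\delta>0$ and consider the compact set $K:=\{x\in Q:\operatorname{dist}(x,W_Q)\ge\delta\}$. The sets

$$V_p:=\{x\in Q:\ F(p)<_pF(x)\},\qquad p\in S,$$

are open in $Q$. They cover $K$: for $x\in K$ there is a $y\in Q$ with $F(y)<_pF(x)$, and $x\in V_p$ whenever $p$ is close enough to $y$. Choose a finite subcover. By Lemma 3.1, no archive meets $V_p$ once $p$ has been offered. Hence $A_l\cap K=\emptyset$ for all large $l$, and so $\operatorname{dist}(A_l,W_Q)\le\delta$ for all large $l$. Under the additional assumption, $W_Q=P_Q$. □

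**Remarks 3.3**

(a) Part (a) gives Theorems 3.2 and 3.6(a) of [9]. Part (b) gives Theorem 3.6(b) of [9], without its hypothesis that $F$ is injective. That hypothesis is restrictive: by invariance of domain, it fails whenever $n>k$ and $Q$ has an interior point.

(b) Lemma 3.1 shows that the second archive is always a subset of the unbounded archive of all nondominated points generated so far. The convergence of that archive in objective space is studied in [6]; see also [9, Theorem 2.5]. We have not used that result.

(c) The assumption on weak Pareto points cannot be dropped from the last sentence of the theorem. Let $Q=[0,1]^2$, $F(x)=x$ and $P_0=\{(0,1)\}$, and draw all later points independently and uniformly from $Q$. Almost surely they all have a positive first coordinate, so $(0,1)$ is never removed. But $P_Q=\{(0,0)\}$.

## 4 Bounds on the archive sizes

The bounds in Theorems 4.1 and 4.3 of [9] are obtained there from a surface area estimate and from a forest of replacements combined with a packing of boxes. Both also follow from a fixed grid in objective space, a device familiar from [2,5]. Assumption (2) plays no role in this section.

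Let $m_i$ and $M_i$ be the minimum and maximum of $f_i$ on $Q$, and put

$$N_i:=\max\left\{1,\left\lceil\frac{M_i-m_i}{\Theta\epsilon_i}\right\rceil\right\}.$$

The maximum with $1$ matters only for a constant objective. Partition $[m_i,M_i]$ into $N_i$ disjoint intervals of length at most $\eta_i$, numbered from left to right. Let $c_i(x)$ be the number of the interval containing $f_i(x)$. We call $c(x)\in G:=\prod_i\{1,\dots,N_i\}$ the *cell* of $x$. For $x,y\in Q$ we have

$$c(x)\le_pc(y)\ \Longrightarrow\ F(x)-\eta\le_pF(y), \tag{3}$$

$$F(x)-\eta\le_pF(y)\ \Longrightarrow\ x\prec_\eta y\ \text{ or }\ y\prec x. \tag{4}$$

The second alternative in (4) covers the case $F(x)-\eta=F(y)$.

**Theorem 4.1** *Under ArchiveUpdateEps1, for every $l$,*

$$|A_l|\ \le\ \prod_{i=1}^kN_i-\prod_{i=1}^k(N_i-1)\ \le\ \sum_{i=1}^k\prod_{j\ne i}N_j .$$

*Proof* Let $a,b\in A_l$ be distinct, with $b$ the one accepted more recently. Then $a$ was present when $b$ was accepted, and was not removed. So neither $a\prec_\eta b$ nor $b\prec a$ holds.

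Suppose that $c(b)-c(a)=t(1,\dots,1)$ for an integer $t$. If $t\ge0$, this contradicts (3) and (4). If $t<0$, then $F(b)<_pF(a)$, which is also impossible. Hence each diagonal of $G$ in the direction $(1,\dots,1)$ holds at most one entry of $A_l$.

Each diagonal has exactly one cell with some coordinate equal to $1$, namely its first cell. There are $\prod_iN_i-\prod_i(N_i-1)$ such cells. Counting them separately for each coordinate gives the second inequality. □

The right-hand side is the bound of [9, Theorem 4.1].

**Theorem 4.2** *Under ArchiveUpdateEps2, $|A_l|\le\prod_{i=1}^kN_i$ for every $l$.*

*Proof* An offer enlarges the archive by at most one entry. It does so only if the offered point dominates no entry and is $\eta$-dominated by no entry.

Once a point $p$ has been accepted, the archive always contains some $a$ with $F(a)\le_pF(p)$, because an entry is removed only by a point that dominates it. If a later point $q$ has the same cell as $p$, then (3) gives

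$$F(a)-\eta\le_pF(p)-\eta\le_pF(q).$$

By (4), $q$ does not enlarge the archive. So each cell accounts for at most one enlargement, and the archive starts empty. □

This is the bound of [9, Theorem 4.3]. Neither proof needs the assumption $|A_0|=1$ made there.

**Remark 4.3** The proof in [9] also shows that the first archive changes only finitely often. To recover this, take a finite grid whose intervals are strictly shorter than $\eta_i$. With $p$, $a$ and $q$ as in the last proof, we get $F(a)-\eta<_pF(q)$, so *ArchiveUpdateEps1* rejects $q$. It therefore accepts at most one point from each cell during the whole run.

## 5 Conclusion and future work

For a continuous objective map on a compact domain, the convergence theorems of [9] rest on two facts. The generated points are almost surely dense, and what an offered point guarantees about the archive is never lost. Injectivity of the objective map is not needed.

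The proof of Theorem 3.2 uses only the conclusions of Lemma 3.1, so it applies to any archiver for which they hold. It would be interesting to see which of the later archivers, such as those of [1,10], can be treated in this way.
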